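# On the Filter Order Needed for Compressive Spectral Clustering of Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive spectral clustering replaces the eigendecomposition of the normalized Laplacian by a polynomial filter applied to a few random signals. Its guarantees rest on an eigengap, which sparse graphs lack. We ask how much sparsity can be bought by raising the order of the filter, when the filter may have any shape. We answer this for the two-block stochastic block model with average degree $c\log n/\log_2\log\log n$ and almost every signal strength. For $1/2<c\le1$, the least order that gives consistency is $n^{1-c+o(1)}$. For $c<1/2$, no filter gives consistency, polynomial or not, and no eigenvector is correlated with the communities. The required order thus rises to $\sqrt n$ and then jumps to infinity.

**Keywords:** spectral clustering, graph filtering, stochastic block model, sparse graphs

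## 1 Introduction

Spectral clustering finds communities by running $k$-means on a few eigenvectors of the normalized Laplacian. Its compressive version instead applies a polynomial of the Laplacian to random signals and clusters the output (Ramasamy and Madhow, 2015; Tremblay et al., 2016). The cost of filtering is proportional to the order of the polynomial. Pydi and Dukkipati (2017) proved consistency under the stochastic block model (SBM) for nearly dense graphs and an accurate low-pass filter. They left open what order is required and how sparse the graph may be.

The available bounds on the order assume a gap below the leading eigenvalues (Boutsidis et al., 2015; Macgregor, 2023; Kapralov et al., 2026). Sparse random graphs lose this gap. Below average degree $\frac12\log n$, small groups of low-degree vertices create outlying eigenvalues (Hoffman et al., 2012; see Ducatez and Rivier, 2023, for the unnormalized Laplacian). The usual remedy is to change the matrix, by regularizing it (Le et al., 2015) or by using the Bethe Hessian (Dong and McKenzie, 2026). Those methods find communities even at bounded degree. For the normalized Laplacian itself, Dall'Amico et al. (2019, Remark 4) argue heuristically that an informative eigenvector persists among the spurious ones. We know of no published consistency theorem for this matrix at degree $o(\log n)$.

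A filter need not be low-pass, and one of high order can isolate an interior eigenvector. This joins the two open problems into one question: how far does raising the order extend the range of sparsity in which the algorithm works?

### Contributions

We determine the trade-off for two blocks (Theorem 8). Let the average degree be $c\log n/\log_2\log\log n$, with $c<1$. There are about $n^{1-c}$ groups of low-degree vertices whose eigenvalues crowd around the informative one. The triple logarithm appears because these eigenvalues behave like sums of unit fractions, which approximate a typical number doubly exponentially fast.

For $c>1/2$, we show that the informative eigenvector survives and that isolating it takes order $n^{1-c+o(1)}$. For $c<1/2$, the spacing $n^{c-1}$ of the spurious eigenvalues falls below their coupling $n^{-1/2}$ to the community vector. We show that the informative eigenvector then ceases to exist.

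Several ideas are borrowed. Splitting off the low-degree vertices follows Hoffman et al. (2012). The covering in Lemma 1 is a matrix version of one used for Egyptian fractions by Chen et al. (2025). Alt et al. (2023), who study localization for the adjacency matrix, compare spacing with coupling, delete localization centres, and derive anticoncentration from the tree recursion. Here we need a two-sided local limit theorem down to scale $n^{-1/2+\epsilon}$. Our upper bounds on eigenvalue counts are of the type due to Wegner (1981), and delocalization by rare resonances goes back to Aizenman and Warzel (2013).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Sets used as subscripts denote restrictions, and $\delta_x$ is a coordinate vector.

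We write $a\lesssim b$ for $a\le n^{o(1)}b$. The constant $C$ may change from line to line. "W.h.p." means with probability tending to one.

### 2.2 Stochastic Block Model

Fix $c>0$ and $\lambda\in(0,1)$. The $n$ vertices of $G$ have independent uniform labels $\sigma_x\in\{\pm1\}$. Given the labels, each edge $xx'$ is present independently with probability
$$\frac{\Delta}{n}(1+\lambda\sigma_x\sigma_{x'}),\qquad \Delta=\frac{c\log n}{\log_2\log\log n}.$$
Let $W$ be the adjacency matrix, let $D$ be diagonal with entries $D_x=\max(\deg x,1)$, and let $L=D^{-1/2}WD^{-1/2}$. Put $u=\sigma/\sqrt n$ and $u_0=\mathbf 1/\sqrt n$. We use the parameters
$$\ell=\log_2\log\Delta,\quad T=\Big\lfloor\frac{\Delta}{\sqrt{\log\Delta}}\Big\rfloor,\quad K=\lceil\log^2\Delta\rceil,\quad r_*=\frac{\log n}{\log\Delta},\quad \rho=n^{-c},\quad w=\Delta^{-1/\ell},$$
and the windows $I_j=[\lambda-jw,\lambda+jw]$. Note that $e^{-\Delta\ell}=\rho n^{o(1)}$, while $e^{O(\Delta)}$, $(\log n)^{O(K)}$ and $\Delta^{o(r_*)}$ are all $n^{o(1)}$.

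### 2.3 Graph Filtering

A *filter* is any real function $h$ with $h(L)\ne0$. It may depend on the graph and on the model parameters. We study the algorithm of Pydi and Dukkipati with the filter left free.

> **Algorithm 1: Clustering by graph filtering**
>
> **Input:** $L$, a filter $h$, and the number of signals $d$.
> 1. Draw $R\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/d)$ entries.
> 2. Compute $Y=h(L)R$.
>
> **Output:** an optimal 2-means partition of the rows of $Y$.

Misclustered vertices are counted under the better matching of parts to communities. The algorithm is *consistent* if their number is $o(n)$ w.h.p.

## 3 SBM and the Spectrum near the Informative Eigenvalue

Section 3.1 identifies the subgraphs that can create eigenvalues near $\lambda$. Section 3.2 shows how finely those eigenvalues can be placed. Section 3.3 describes their effect on the informative eigenvector.

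### 3.1 Pockets of Low-Degree Vertices

Let $\Sigma_m$ be the set of eigenvalues of all matrices $(A_{ij}/\sqrt{q_iq_j})$, where $A$ is the adjacency matrix of a graph on at most $m$ vertices and the $q_i$ are positive integers. Define $\Sigma_m'$ in the same way with all $q_i\le m$.

**Lemma 1 (Generic Signal Strengths).** *Lebesgue-almost every $\lambda\in(0,1)$ satisfies, for all large $m$,*
$$\operatorname{dist}(\lambda,\Sigma_m)\ge e^{-m^32^m},\qquad \operatorname{dist}(\lambda,\Sigma'_m)\ge e^{-m^3}.$$

*Proof.* See Appendix A.

We call such $\lambda$ *generic*, and **assume from now on that $\lambda$ is generic**. With $m_0=\lfloor\ell-\sqrt\ell\rfloor$, for large $n$,
$$\operatorname{dist}\big(\lambda,\ \Sigma_{m_0}\cup\Sigma'_{\lceil3\ell\rceil}\big)\ge5w.\tag{1}$$

A vertex is *low* if its degree is at most $T$. Let $B$ be the set of low vertices. A *pocket* is a component of $G[B]$, and it is *large* if it has more than $m_0$ vertices. Let $P$ be the union of the large pockets, $\partial P$ the set of its outside neighbours, and $\bar P=P\cup\partial P$.

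Let $y$ equal $\sqrt\Delta\,u$ off $B$ and zero on $B$, and put $\hat u=D^{-1/2}y$. Define $\hat u_0$ from $u_0$ in the same way. Let $J(z)$ be the inverse of the restriction of $z-L+\lambda\hat u\hat u^\top$ to $\bar P^c$, extended by zero.

**Lemma 2 (Resolvent away from Large Pockets).** *With probability $1-O(n^{-3})$, we have $\|\hat u-u\|+\|(L-\lambda)\hat u\|\le\Delta^{-1/2+o(1)}$, and the following hold whenever $\operatorname{Re}z\in I_3$ and $|\operatorname{Im}z|\le1$.*

1. *$\|J\|\le1/w$, $\|J\|_\infty\lesssim1$ and $\|J\hat u-u/z\|\le\Delta^{-1/2+o(1)}$.*
2. *If $X$ and $X'$ are at distance at least $ar_*$, with $0<a<1$, then $\|J_{XX'}\|\lesssim n^{-a/2}+\sqrt{|X'|/n}$.*
3. *If $P=\emptyset$, then $L$ has exactly one eigenvalue in $I_3$. It equals $\lambda+o(w)$, and its eigenvector $\phi$ satisfies $\|\phi-u\|=o(1)$ and $\|\phi\|_\infty\lesssim n^{-1/2}$.*

*Proof.* See Appendix A.

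### 3.2 Resonators

For $E\in I_3$, put $\Gamma=D^{-1/2}J(E)D^{-1/2}$. Let $g_x=\Gamma_{xx}/(1+E\Gamma_{xx})$ for $x\notin B$, and $g_x=0$ for $x\in B$. This number describes the response of the graph to a new edge attached at $x$.

Put $\bar g=1/(E\Delta)$ and $s=\sqrt K\Delta^{-3/2}$. Given a law on $\mathbb R$, let $Z_k$ denote a sum of $k$ independent samples. The law is *$\eta$-smooth* if, for constants $C,C'$,

- **(S1)** $\mathbb P(|Z_1-\bar g|\le C\Delta^{-3/2})\ge3/4$;
- **(S2)** $\mathbb P(|Z_k-a|\le C\eta)\le C'\eta/s$ for all $a$ and all $k\ge K-2$;
- **(S3)** $\mathbb P(|Z_K-a|\le C\eta)\ge\eta/(C's)$ whenever $|a-K\bar g|\le s$.

**Lemma 3 (Local Limit Theorem).** *Fix $\epsilon>0$. With probability $1-O(n^{-3})$, for all $E\in I_3$ and $\eta\in[n^{-1/2+\epsilon},n^{-\epsilon}]$, the law of $g_x$ is $\eta$-smooth when $x$ is uniform on either community or on all vertices. This remains true if a fraction $e^{-2\Delta/3}$ of the values is deleted or changed arbitrarily, and the others are moved by at most $e^{-\Delta}\eta$.*

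*Proof.* See Appendix A.

A *resonator* is a tree consisting of a root, a hub adjacent to the root, $\lceil\sqrt\ell\rceil$ further vertices adjacent to the root, and $\lceil\ell\rceil+\lceil\sqrt\ell\rceil$ further vertices adjacent to the hub. The further vertices are called *arms*. The hub carries $K$ half-edges. Each arm has a degree $q\in\{1,\dots,T\}$ and carries $q-1$ half-edges. The list of arm degrees is the *type* $\tau$.

A resonator has $m=(1+o(1))\ell>m_0$ vertices and at most $mT=o(\Delta)$ half-edges. There are at most $T^m=e^{o(\Delta)}$ types. Given values $g_i$ on the half-edges, set
$$M_\tau=ED_\tau-W_\tau-\operatorname{diag}\Big(\sum_{i\text{ at }v}g_i\Big)_v,$$
where the degrees $D_\tau$ count half-edges. The resonator is *tuned* if $\|M_\tau\xi\|\le\eta$ for some $\xi$ that equals $1$ at the root and has all entries in $[1/(CT^2),C]$.

**Lemma 4 (Tuning).** *Fix $\epsilon>0$ and let $\eta\le n^{-\epsilon}$. Suppose a function $g$ on a finite set has an $\eta$-smooth law under the uniform measure. Forbid at most a fraction $\Delta^{-1/2}$ of the points and a fraction $n^{-\epsilon}$ of the pairs. Then, for some type, independent uniform points assigned to the half-edges avoid everything forbidden and tune the resonator with probability $\gtrsim\eta$.*

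*Proof.* See Appendix A.

### 3.3 Survival and Loss of the Informative Eigenvector

**Theorem 5 (Survival).** *Let $c>1/2$. The following hold w.h.p.*

1. *$L$ has a unit eigenvector $v$ with $\|v-u\|=o(1)$. Its eigenvalue is simple, lies in $I_1$, and is at distance $\gtrsim\min(1,n^{c-1})$ from all the others.*
2. *If $c<1$ and $\epsilon>0$ is fixed and small enough, every subinterval of $I_3$ of length $n^{c-1+\epsilon}$ contains at least $n^{\epsilon/5}$ eigenvalues.*

**Theorem 6 (Loss).** *Let $c<1/2$. There is $\delta>0$ such that w.h.p. every unit eigenvector $v$ with eigenvalue in $I_1$ satisfies $\langle\hat u,v\rangle^2\le n^{-\delta}$. Moreover, w.h.p. $\max|\langle u,v\rangle|=o(1)$, where the maximum is over all unit eigenvectors of $L$.*

*Proofs.* See Appendix A.

## 4 Consistency of Algorithm 1

### 4.1 Deriving the Optimal Order

The next lemma turns spectral information into failure of 2-means.

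**Lemma 7 (Sufficient Condition for Failure).** *Let $d\le n^{o(1)}$ and fix $\delta>0$. Suppose that w.h.p.*
$$\|h(L)1_{I_1}(L)\hat u\|^2\le n^{-\delta}\|h(L)\|_F^2.\tag{2}$$
*Then w.h.p. Algorithm 1 misclusters at least $n/10$ vertices.*

*Proof.* See Appendix B.

**Theorem 8 (Optimal Filter Order).** *Let $\lambda$ be generic and $1\le d\le n^{o(1)}$.*

1. *If $c>1/2$, Algorithm 1 is consistent with a polynomial filter of order $n^{\max(1-c,0)+o(1)}$.*
2. *If $1/2<c<1$ and $\epsilon>0$ is fixed, every polynomial filter of order at most $n^{1-c-\epsilon}$ misclusters at least $n/10$ vertices w.h.p.*
3. *If $c<1/2$, every filter misclusters at least $n/10$ vertices w.h.p.*

*Proof.* See Appendix B.

### 4.2 Consistency in Special Cases

Suppose the order is limited to $n^\alpha$, with $\alpha>0$ fixed. Then the threshold in $c$ is $\max(1-\alpha,1/2)$, which corresponds to the average degree
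$$\max\Big(1-\alpha,\frac12\Big)\frac{\log n}{\log_2\log\log n}.$$
Raising $\alpha$ beyond $1/2$ therefore gains nothing. The threshold is the same for one random signal as for $n^{o(1)}$ signals. Part 3 also covers ideal filters, so it applies even when a full eigendecomposition is available.

## 5 Conclusion

For two blocks, we have found the exponent of the filter order needed at each sparsity with $c\ne1/2$, and the point at which the informative eigenvector disappears. The results are asymptotic. We report no experiments, since a triple logarithm cannot be observed at practical sizes.

Several questions remain. The critical case $c=1/2$ is open, as are the non-generic $\lambda$, which include all those with $\lambda^2$ rational. We bound the order of the best filter, but not the cost of locating its pass band. Finally, the lower bounds concern 2-means on the unnormalized rows of $Y$, and other rounding rules may have other thresholds.

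## Appendix A. Proofs for Theorems in Section 3

### A.1 Standard Estimates

**Counting.** We assume $|\sum_x\sigma_x|\le\sqrt n\log n$, which fails with probability $n^{-\omega(1)}$. Since $T=o(\Delta)$, a vertex sends at most $T+1$ edges out of a given set of $O(\log n)$ vertices with probability $e^{-(1-o(1))\Delta}$. Summing over spanning trees gives, for $k\le2r_*$,
$$\mathbb E\,\#\{\text{connected $k$-sets with at least $j$ vertices of degree}\le T+1\}\le n(C\Delta)^ke^{-(1-o(1))j\Delta}.\tag{3}$$
Requiring the set to span a cycle adds a factor $O(k^2\Delta/n)$. In particular, (3) gives $\mathbb E|P|\lesssim n\rho$.

Call a graph *tame* if its degrees are at most $\log n$ and each connected set of at most $2r_*$ vertices contains at most $\log\Delta$ vertices of degree at most $T+1$. By (3) and Chernoff's bound, $G$ is tame with probability $1-n^{-\omega(1)}$.

**Concentration.** Suppose a polynomially bounded function changes by at most $kb$ between tame graphs that differ only in the labels of, and edges at, $k$ vertices. Here $b\ge1/n$. Then it lies within $b\sqrt n\log n$ of its mean with probability $1-n^{-\omega(1)}$. To see this, use vertex exposure, extend the function from the tame configurations with the same Lipschitz constant, and apply McDiarmid's inequality.

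In particular, take a function of the radius-$r$ ball, $r\le r_*$, that is $\lesssim1$ on tame graphs. Its average over the vertices fluctuates by $\lesssim\Delta^rn^{-1/2}$.

**The good event.** Lei and Rinaldo (2015, Theorem 5.2) show that an adjacency matrix with independent edges of probability at most $\log n/n$ is within $C\sqrt{\log n}$ of its mean in spectral norm, with probability at least $1-n^{-3}$. Let $\mathcal E$ be the event that this holds given $\sigma$, that $G$ is tame, and that
$$|B|\le ne^{-(1-o(1))\Delta},\qquad|\bar P|\lesssim n\rho+\sqrt n,\qquad\|\hat u-u\|=\|\hat u_0-u_0\|=O(\Delta^{-1/2}).$$
By concentration, $\mathbb P(\mathcal E)=1-O(n^{-3})$.

**Occurrence of resonators.** A given $m$-tuple of $+$ vertices forms a resonator of a given type, with its half-edges ending at distinct $+$ vertices, with probability at least
$$(\Delta/n)^{m-1}e^{-(1+o(1))m\Delta}\prod_v\frac{(\Delta/3)^{k_v}}{k_v!}\gtrsim n^{1-m}\rho.\tag{4}$$
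Here $k_v\le T$ is the number of half-edges at $v$. All choices of distinct ends are equally likely.

### A.2 Proof of Lemma 1

The second bound follows from the Borel–Cantelli lemma, since $|\Sigma'_m|\le e^{O(m^2)}$.

For the first, fix $a>0$. Put $\alpha=e^{-m^3}$ and $\theta_j=\alpha^{-2^{j-1}}$, so that $\theta_1\cdots\theta_j=\alpha\theta_{j+1}$. Sort the $q_i$ increasingly, and let $j$ be maximal with $q_i\le\theta_i$ for all $i\le j$. The remaining $q_i$ exceed $\theta_{j+1}$.

Split the matrix after index $j$. The off-diagonal block has norm at most $m\theta_{j+1}^{-1/2}$, and the lower block has norm at most $m\alpha\le a/2$. By the Schur complement, each eigenvalue $\ge a$ is within $2m^2/(a\theta_{j+1})$ of an eigenvalue of the upper block. There are at most $2^{m^2}\alpha\theta_{j+1}$ possible upper blocks.

Since $e^{-m^32^m}\le1/\theta_{j+1}$, the set of $\lambda\in[2a,1]$ violating the bound has measure at most $6m^42^{m^2}\alpha/a$. This is summable in $m$, and $a$ is arbitrary. ∎

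### A.3 Proof of Lemma 2

Work on $\mathcal E$. Let $L_B$ keep only the entries of $L$ in $B\times B$, and write
$$L=L_B+\hat u_0\hat u_0^\top+\lambda\hat u\hat u^\top+V.\tag{5}$$
The block of $V$ on $B^c$ has norm $O(\sqrt{\log n}/T)$. Each vertex has at most $\log\Delta$ low neighbours, so Cauchy–Schwarz gives $\|L_{B^cB}\|^2\le(\log\Delta)/T$. Hence $\|V\|\le\Delta^{-1/2+o(1)}$. The degree bounds also give $\|L-L_B\|_\infty+\|V\|_\infty\le\Delta^{o(1)}$. Since $L_B\hat u=0$, the first claim follows.

Now restrict everything to $\bar P^c$. Put $J_0=(z-L_B-\hat u_0\hat u_0^\top)^{-1}$, which equals $(z-L_B)^{-1}$ plus a bounded multiple of $\hat u_0\hat u_0^\top$. By (1), $\|J_0\|\le1/(2w)$ and $\|J_0\|_\infty\le\Delta^{o(1)}$. Thus $J=\sum_jJ_0(VJ_0)^j$.

For $k\le2r_*$, the terms with $j>k$ have total spectral norm $\lesssim\Delta^{-k/2}$, and the others have total $\infty$-norm $\lesssim1$. Taking $k=\lfloor2r_*\rfloor$ gives the first two bounds of part 1. The third follows from $zJ\hat u=\hat u+J(\hat u_0\hat u_0^\top+V)\hat u$.

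The rank-one terms have entries at most $\Delta^{o(1)}/n$. Dropping them gives
$$J=\sum_{j\le k}(z-L_B)^{-1}\big[(L-L_B)(z-L_B)^{-1}\big]^j+J'+J'',\qquad\max|J'_{xx'}|\lesssim\frac1n,\quad\|J''\|\lesssim\Delta^{-k/2}.\tag{6}$$
The sum involves only walks with at most $k$ steps along edges not inside $B$. By tameness, a path of length $r\le r_*$ has at least $r-\log\Delta$ such edges. Part 2 follows with $k=\lfloor ar_*-\log\Delta\rfloor-2$.

If $P=\emptyset$, interlacing allows at most one eigenvalue in $I_3$, and the first claim supplies one at $\lambda+o(w)$. Its eigenvector is proportional to $J\hat u$, which proves part 3. ∎

### A.4 Proof of Lemma 3

**Step 1: Reduction to a tree.** Take the vertices of depth at most $r\le r_*$ in a Poisson($\Delta$) Galton–Watson tree. Give each vertex, including the root, degree one more than its number of children. Delete the large pockets and their neighbours. Let $g^{(r)}$ be the root entry of $(ED-W)^{-1}$, or zero if the root is deleted or the tree is not tame. Write $\nu_r$ for its law and $\hat\nu_r$ for its characteristic function.

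The tree is tame with probability $1-n^{-\omega(1)}$, by the same counting as before. A tame tree has adjacency norm at most $2\sqrt{\log n}$, so the expansion of Section A.3 applies without the rank-one terms.

Suppose $x\notin B$ and its ball of radius $r+1$ in $G$ is a tree. The closed walks in (6) with $k=2r-O(\log\Delta)$ are the same in $G$ and in the truncated tree. Raising the root degree by one turns $\Gamma_{xx}$ into $\Gamma_{xx}/(1+E\Gamma_{xx})$. So $g_x$ is within $\lesssim\Delta^{-r}$ of the value $g^{(r)}$ of its ball.

Take $r=\lfloor(1-\epsilon)r_*/2\rfloor$. For either label of $x$, breadth-first exploration couples its ball to the tree with failure probability $\lesssim\Delta^rn^{-1/2}+\Delta^{2r}/n$. Apply concentration to the vertex average of $e^{itg^{(r)}}$, on a polynomial grid of pairs $(t,E)$. Since $g_x$ has Lipschitz constant $\lesssim1$ in $E$, every law $\mu$ in the statement satisfies
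$$|\hat\mu(t)-\hat\nu_r(t)|\le e^{-\Delta/2}\qquad(|t|\le1/\eta),\tag{7}$$
with $\nu_r$ taken at the nearest grid value of $E$.

**Step 2: The recursion.** Suppose the tree is tame and neither the root nor any of its $k$ children is low. This has probability at least $1-e^{-\Delta/2}$. Then
$$g^{(r)}=\frac1{E(k+1)-\sum_{i\le k}g_i}=\frac{1+O(\Delta^{-0.9})}{E(k+1)},\tag{8}$$
where the $g_i$ are independent samples of $\nu_{r-1}$. The second equality uses $|g_i|\le1/(wT)$ on this event. In particular, $g^{(r)}=\bar g-(k-\Delta)/(E\Delta^2)+O(\Delta^{-1.9})$ with probability at least $1-\Delta^{-10}$. So $g^{(r)}$, and sums of at most $K$ copies of it, are asymptotically normal with mean $\bar g$ and variance $E^{-2}\Delta^{-3}$ per term.

**Step 3: Moderate frequencies.** We claim that for $r\ge2$,
$$|\hat\nu_r(t)|\le1-\kappa^2/C,\qquad\kappa=\min(1,|t|\Delta^{-3/2}),\quad|t|\le\Delta^{3.1}.\tag{9}$$
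Expose a sequence of subtrees before choosing $k$. Apply (8) to them, together with Kolmogorov's maximal inequality. With probability at least $1/2$ there is $a\in[-1,1]$ such that, for every $k\in[\Delta,\Delta+\sqrt\Delta]$, the recursion holds and $\sum_{i\le k}g_i=k\bar g+a+O(\Delta^{-1.2})$. On this event,
$$tg^{(r)}=\frac{t}{(E-\bar g)k+E-a}+o(\kappa).$$
The $j$-th difference of the main term in $k$, with step $b$, has size of order $|t|b^j\Delta^{-j-1}$.

Take the least $j\in\{1,2,3\}$ with $|t|\le\Delta^{j+1}/C$. Then take the largest integer $b\le\sqrt\Delta/6$ with $|t|b^j\le\Delta^{j+1}/C$. The size of the difference then lies in $[\kappa/C',1]$.

Consequently, for any fixed phase, every progression $k,k+b,\dots,k+jb$ in the range contains a value at which $tg^{(r)}$ is at least $\kappa/C''$ from that phase modulo $2\pi$. These values make up a constant fraction of the range, and each has Poisson probability of order $\Delta^{-1/2}$. This proves (9).

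**Step 4: High frequencies.** We claim that
$$|\hat\nu_r(t)|\le e^{-\Delta/C}+1/|t|\qquad(\Delta^{3.1}\le|t|\le\Delta^r).\tag{10}$$
This is vacuous for $r\le3$, and we use induction on $r$. Except with probability $e^{-\Delta/C}$, the recursion holds with $k\in[\Delta/2,2\Delta]$ and $\sum_ig_i$ in a fixed bounded interval. Let $\chi$ be a smooth cutoff equal to one on that interval.

Write $\chi(a)e^{it/(E(k+1)-a)}=\int\Phi(t')e^{it'a}dt'$, where $|\Phi|\le C$. It suffices to bound $\int|\Phi(t')||\hat\nu_{r-1}(t')|^kdt'$. Unless $|t'|$ is within a constant factor of $|t|\Delta^{-2}$, five integrations by parts give $|\Phi(t')|\le C(|t'|+|t|\Delta^{-2})^{-5}$. Those $t'$ contribute $O(|t|^{-4/3})$.

The remaining $t'$ satisfy $\Delta^{1.1}/C\le|t'|\le\Delta^{r-1}$, and there are two cases.

- If $|t'|\le\Delta^{3.1}$, then $|t|\le\Delta^6$, and (9) gives $|\hat\nu_{r-1}(t')|^k\le e^{-\Delta^{0.2}/C}$.
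- Otherwise, the induction hypothesis gives $|\hat\nu_{r-1}(t')|^k\le\Delta^{-\Delta}\le n^{-3}$.

Both contributions are $o(1/|t|)$, which proves (10).

**Step 5: Inversion.** Step 2 and (7) give (S1). Together with (9), (10) and dominated convergence, they also give, for $K-2\le k\le K$,
$$s\int_{|t|\le1/\eta}\big|\hat\mu(t)^k-e^{itk\bar g-kt^2/(2E^2\Delta^3)}\big|\,dt\to0.$$
Here we used $K\gg\log\Delta$ and $K\Delta\gg\log n$.

Let $\chi_0(x)=(\sin(x/4)/(x/4))^4$ and $\chi_1(x)=(1-x^2/C^2)\chi_0(x)$. Both have bounded Fourier transforms supported in $[-1,1]$. So $\mathbb E\chi_j((Z_k-a)/\eta)$ equals its Gaussian value up to $o(\eta/s)$.

Since $\chi_0\ge\frac12 1_{[-1,1]}$, we get (S2), which extends to $k>K$ by conditioning. Since $\chi_1\le1_{[-C,C]}$ and $\int\chi_1>0$ for large $C$, we get (S3). ∎

### A.5 Proof of Lemma 4

**Greedy approximation.** Put $\pi(q)=1/(Eq-(q-1)\bar g)$. For $q\ge2$ we have $\pi(q-1)\le2\pi(q)$ and $\pi(q-1)-\pi(q)\le2\pi(q)^2$.

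To approximate $a\in[1/2,\ell]$ by a sum of $N\le2\ell$ such values, start from $b=a-(N-1)\pi(T)$. At each step choose the least $q$ with $\pi(q)\le b$, and replace $b$ by $b-\pi(q)+\pi(T)$. The final error is $b-\pi(T)$. At most $Ea+O(1)$ steps use $q=1$. Every other step replaces $b$ by at most $\pi(T)+\min(b/2,2b^2)$. The error is therefore at most
$$2^{-2^{N-Ea-C}}+O(T^{-2}).\tag{11}$$

**Choice of type.** Working inward from the arms, give each non-root vertex $v$ the value $1/(ED_v-U_v)$. Here $U_v$ is the sum of the values of its children and half-edges. Let $\xi_v$ be the product of the values on the path from the root to $v$. Then $M_\tau\xi$ vanishes off the root, where it equals $ED_{\rm root}-U_{\rm root}$.

Require every arm half-edge to receive an allowed point with $|g-\bar g|\le C\Delta^{-3/2}$. By (S1), this has probability at least $2^{-mT}\gtrsim1$. An arm of degree $q$ then has value $\pi(q)+O(\Delta^{-3/2})$.

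Use (11) to choose the root arms with
$$\sum_i\pi(q_i)=ED_{\rm root}-\frac1{ED_{\rm hub}-1}+O(K^{-3}).$$
This is possible because here $N-Ea\ge(1-E^2)\sqrt\ell-1$. Expose their points. As $D_{\rm hub}=O(K)$, the root entry now vanishes exactly when $U_{\rm hub}$ equals some number $U^*=1+O(1/K)$.

Next use (11) to choose the hub arms with $\sum_i\pi(q_i)=U^*-K\bar g+O(T^{-2})$, and expose their points. The resonator is now tuned if the $K$ values at the hub satisfy $|Z_K-a|\le C\eta$, where $a$ is already determined and $|a-K\bar g|=O(\ell\Delta^{-3/2})\le s$. By (S3), this has probability at least $\eta/(C's)$. By (S2), excluding forbidden hub points costs only $O(K\Delta^{-1/2}\eta/s)$.

There are $\lesssim1$ types, so for one fixed type the whole event has probability $\gtrsim\eta$. Any pair of half-edges leaves at least $K-2$ hub points free. By (S2), excluding forbidden pairs therefore costs $\lesssim n^{-\epsilon}\eta$. ∎

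### A.6 Proof of Theorem 5

If $c>1$, then $P=\emptyset$ w.h.p. and Lemma 2 applies. So let $1/2<c\le1$. Take $S=\bar P$ for part 1 and $S=P$ for part 2, and put $G^-=G-S$.

**Step 1: Conditioning.** Consider connected sets of $m_0+1$ vertices of degree at most $T+1$. By (3), w.h.p. no connected set of $O(\ell)$ vertices contains two disjoint such sets, or contains one and spans a cycle. Together with (3) and Markov's inequality, this gives w.h.p.:

- $|S|\lesssim n\rho$, and every pocket has at most $3\ell$ vertices;
- each component of $G[S]$ is a tree containing exactly one large pocket;
- each vertex of $G^-$ has at most one neighbour in $S$;
- $G^-$ has no large pocket.

Lemmas 2 and 3 hold for $G^-$. Indeed, it is an induced subgraph whose low vertices have degree at most $T+1$ in $G$. Also, only a fraction $\lesssim\rho\sqrt n$ of the balls used in Section A.4 change.

Condition on $\sigma$, $S$, $G^-$, $G[S]$, and the number of edges from each vertex of $S$ to each community of $G^-$. Call the outer ends $x_i$ of these edges *endpoints*. Every choice of distinct endpoints in the prescribed communities reproduces $S$, provided that when $S=P$ they have degree at least $T$ in $G^-$. All these choices are equally likely. There are $\lesssim n\rho=o(\sqrt n)$ endpoints, so we may take them to be independent, at a total variation cost of $o(1)$.

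**Step 2: Decoupling.** Fix $E\in I_3$, determined by the conditioning. In the rest of this proof $y$, $\Gamma$ and $g_x$ are those of $G^-$. Put
$$H=ED-W+\lambda yy^\top,\qquad\Gamma'=(H_{S^cS^c})^{-1}.$$
The proof of Lemma 2 is unchanged when the degrees of $G^-$ are replaced by those of $G$, so $\|\Gamma'\|_\infty\lesssim1$. Let $M$ be the Schur complement of $H$ on $S$, and let $Q\xi=\xi\oplus\Gamma'W_{S^cS}\xi$. Then
$$HQ\xi=M\xi\oplus0,\qquad H^{-1}=\Gamma'+QM^{-1}Q^\top,\qquad\|Q\|_\infty+\|Q^\top\|_\infty\lesssim1.\tag{12}$$

Let $N=(\Gamma_{x_ix_j})$ and $N'=(\Gamma'_{x_ix_j})$. Let $\Theta$ be diagonal, with entry $0$ if $x_i$ is isolated in $G^-$ and $1$ otherwise. The resolvent identity gives
$$N'=(1+EN\Theta)^{-1}N,\qquad(1+EN\Theta)^{-1}=1-EN'\Theta.\tag{13}$$
Also $M=H_{SS}-A^\top N'A$, where $A$ records the vertex of $S$ to which each endpoint is joined.

Say that $i\ne j$ are *linked* if $|N_{ij}|\ge n^{-1/2}$. Given $x_i$, this has probability $\lesssim n^{-1/2}$, since $\|\Gamma\|_\infty\lesssim1$. Merge components of $G[S]$ along links to form *groups*.

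Suppose a group has at least $2k$ linked endpoints. Starting from one component, we can choose $k$ links in turn, each touching a component already reached and each using a new endpoint. They form a forest on the endpoints. The probability that such a group exists is thus $\lesssim(n\rho)^{k+1}n^{-k/2}$. So with probability $1-O(n^{-3})$, every group has $O(1)$ linked endpoints.

Given $x_i$, the unlinked off-diagonal entries in row $i$ are independent and at most $n^{-1/2}$ in size. Their absolute sum has mean $\lesssim\rho$. By Bernstein's inequality, all these sums are $\lesssim n^{-1/2}$ with probability $1-O(n^{-3})$.

Define $M_0$ as $M$, but with these entries of $N$ set to zero. It is symmetric and block diagonal over the groups, and (13) gives
$$\|M-M_0\|_\infty\lesssim n^{-1/2}.\tag{14}$$
An unlinked endpoint affects $M_0$ only by subtracting a function of $x_i$ from one diagonal entry. That function is $g_{x_i}$ unless $x_i$ is low, so Lemma 3 applies to it.

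**Step 3: Proof of part 1.** Let $(E,\phi)$ be the eigenpair of $G^-$ from Lemma 2(3). Suppose a unit vector $\xi$, supported on one group, satisfies $\|M_0\xi\|\le\kappa$ and $|\xi_o|\le\kappa$ for all $o\in\partial P$. Row $o$ shows that $|\xi|\lesssim\kappa$ at the unique neighbour of $o$ in $P$. The remaining vertices of $P$ have all their neighbours in their own pocket, so they have degree at most $3\ell$. By (1), the restriction of $ED-W$ to them has inverse of norm at most $1/w$. Hence $1=\|\xi\|\lesssim\kappa$.

There is therefore $\kappa=n^{-o(1)}$ such that $\|M_0\xi\|\le\kappa$ forces $|\xi_o|>\kappa$ for some $o\in\partial P$. This vertex has at least $T$ endpoints, so it has $K$ unlinked endpoints in one community.

Fix $o$ and these $K$ indices, for which there are $\lesssim n\rho$ choices. Condition on all other endpoints. When the $K$ indices are unlinked, $M_0=M_1-Z_K\delta_o\delta_o^\top$ with $M_1$ fixed. Suppose two values $Z,Z'$ of $Z_K$ admit unit vectors $\xi,\xi'$ with residual at most $t$ and with $|\xi_o|,|\xi_o'|>\kappa$. Symmetry of $M_1$ gives $|Z-Z'||\xi_o\xi'_o|\le2t$. So $Z_K$ must lie in an interval of length $2t/\kappa^2$.

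Fix $\epsilon<c-1/2$. By (S2), on the events of Step 2, the expected number of blocks with least singular value at most $t$ is $\lesssim n\rho t$, for all $t\in[n^{-1/2+\epsilon},1]$. W.h.p. no block has a singular value below this range. Summing over dyadic $t$ and using Markov's inequality, the absolute entries of $M_0^{-1}$ sum to $\lesssim n\rho$ w.h.p. Since $c>1/2$, (14) and a Neumann series give $\|M^{-1}\|_{\infty\to1}\lesssim n\rho$.

By (12), $\|H^{-1}\|\lesssim n\rho$. Interlacing shows that $L$ has at most one eigenvalue within some distance $\gamma\gtrsim1/(n\rho)$ of $E$.

Let $\varphi=(D^-)^{-1/2}\phi$, extended by zero. The vector $(ED-W)\varphi$ has $\lesssim n\rho$ nonzero entries, each $\lesssim n^{-1/2}$. By (12), $\psi=H^{-1}(ED-W)\varphi$ satisfies $\|\psi\|_1\lesssim\rho\sqrt n$. Moreover,
$$(ED-W)(\varphi-\psi)=\lambda y\langle y,\psi\rangle,$$
which has norm $\lesssim\rho=o(\gamma)$. So $D^{1/2}(\varphi-\psi)=u+o(1)$ is an approximate eigenvector of $L$ with residual $o(\gamma)$. Part 1 follows.

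**Step 4: Proof of part 2.** W.h.p. every type occurs $\gtrsim n\rho$ times as a large pocket whose vertices and endpoints all have label $+$. To see this, note that the number of copies has mean $\gtrsim n\rho$ by (4). Its variance is at most $n^{-\Omega(1)}$ times its squared mean. This is because disjoint non-adjacent copies are correlated only by a factor $1+O(m^2\Delta/n)$, and in a tame graph each copy touches $\lesssim1$ others. An expected fraction $e^{-(1-o(1))\Delta}$ of the copies have a low neighbour. Chebyshev's and Markov's inequalities now apply to all $e^{o(\Delta)}$ types at once.

Let $\epsilon<\min(c-\frac12,1-c)$ and $\eta=n^{c-1+\epsilon/2}$, and fix $E$. Expose the endpoints of one resonator at a time. At each step, forbid linked pairs and all points linked to an earlier endpoint. The latter form a fraction $\lesssim\rho\sqrt n$. Choose a resonator of the type supplied by Lemma 4.

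There are $\gtrsim n\rho$ trials available, and each succeeds with conditional probability $\gtrsim\eta$. With probability $1-O(n^{-3})$ we reach $\lceil n^{\epsilon/4}\rceil$ successes. Stop there, and expose the remaining endpoints.

The conditional probabilities that an endpoint is linked to an earlier success sum to $\lesssim n^{1/2-c+\epsilon/4}$. So with probability $1-O(n^{-3})$, only $O(1)$ endpoints are linked in this way. By Step 2 they spoil only $O(1)$ successes. Every other success is a block of $M_0$ equal to a tuned $M_\tau$.

On the span of the corresponding vectors $\xi$, (12) and (14) give $\|HQ\xi\|\le2\eta\|Q\xi\|$. By interlacing, $L$ has at least $n^{\epsilon/4}-O(1)$ eigenvalues within $2\eta$ of $E$. A union bound over a grid of mesh $\eta$ completes the proof. ∎

### A.7 Proof of Theorem 6

Write $F=(z-L)^{-1}$, $\bar F=(zD-W)^{-1}$ and $\partial=\partial P$. On $\mathcal E$ we have $|\bar P|\lesssim n\rho$.

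**Step 1: Comparing $F$ with $J$.** For $0<a<c$, let $X$ be the set of vertices at distance at least $ar_*+1$ from $\bar P$. Then $|X^c|\lesssim n^{1-c+a}$, and Lemma 2(2) gives $\|(JL)_{X\partial}\|^2\lesssim n^{-a}$.

The resolvent of $L$ restricted to $\bar P^c$ differs from $J$ by rank one. By the Schur complement formula, the restriction of $F-J-(JL)_{\cdot\partial}F_{\partial\partial}(LJ)_{\partial\cdot}$ to $\bar P^c$ has rank at most three. Its norm is $\lesssim1/\operatorname{Im}z$. Hence
$$\|(F-J)_{XX}\|_*\lesssim n^{-a}\|F_{\partial\partial}\|_*+1/\operatorname{Im}z.\tag{15}$$

**Step 2: A coarse bound on resonances.** Let $\gamma=n^{-c/10}$ and $z=E+i\gamma$. Let $\tilde g_x$ be the value of $\bar F_{xx}$ after $D_x$ is replaced by $\deg x+1$. Apply (15) with $a=c/2$ and $\|F_{\partial\partial}\|_*\le|\partial|/\gamma$. It gives $|\tilde g_x-g_x|\lesssim\gamma$ outside $B$ and a polynomially small fraction of the vertices. By Lemma 3, the law of $\operatorname{Re}\tilde g_x$ is $\gamma^{1/2}$-smooth.

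Fix a vertex $o$, and apply this to $G-o$, to which all our estimates apply. If $o\in\partial$, its neighbours are $x_1,\dots,x_k$ with $k>T$, and one of them, say $x_1$, lies in a large pocket of $G-o$. We may assume $k\le\log n$. Each neighbour set has probability at most $(2\Delta/n)^k$. At the cost of a factor $e^{O(\Delta)}$, we may thus take the $x_i$ to be independent and uniform. The condition on $x_1$ then has probability $\lesssim\rho$.

The rows of $\bar F$ have norm at most $1/\gamma$. So, given $x_1$, all off-diagonal entries $\bar F_{x_ix_j}$ of $G-o$ are at most $n^{-1/4}$ in size, except with probability $\lesssim\gamma$. In that case the Schur complement and (13), with $z$ in place of $E$, give
$$\Big|\frac{k}{F_{oo}}-zk+\sum_i\tilde g_{x_i}\Big|\lesssim\gamma^{-2}n^{-1/4}\le\gamma.$$
By (S2), the event $|F_{oo}|>\gamma^{-1/2}$ has conditional probability $\lesssim\gamma^{1/2}$. Since always $\gamma|F_{oo}|\le1$, the quantity
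$$\Psi(E)=-\gamma\sum_{o\in\partial}\operatorname{Im}F_{oo}(E+i\gamma)$$
has mean $\lesssim n\rho\gamma^{1/2}$.

Between tame graphs that differ at $k$ vertices, $L$ changes by rank $O(k\log n)$ and $\partial$ changes in $\lesssim k$ places. So $\Psi$ fluctuates by $\lesssim\sqrt n$. Put
$$\epsilon=\tfrac14\min\big(c/20,\ \tfrac12-c\big),\qquad\eta=n^{-c-\epsilon}.$$
Using a grid, w.h.p. $\Psi(E)\lesssim n^{1-c-4\epsilon}$ for all $E\in I_3$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$ and the event of Lemma 3.

**Step 3: Typical entries at scale $\eta$.** Work on $\mathcal E'$, with $z=E+i\eta$ and $a=c-\epsilon$. Splitting the spectrum at distance $\gamma$ from $E$ gives
$$\|F_{\partial\partial}\|_*\le|\partial|/\gamma+2\Psi/\eta\lesssim n^{1-3\epsilon}.$$
So (15) is $\lesssim n^{1-\epsilon}\eta$. Also $\|J\|_F\lesssim\sqrt n\le n^{1-\epsilon}\eta$. Outside a fraction $\lesssim n^{-\epsilon}$ of the vertices and of the pairs, we therefore have
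$$|\bar F_{xx}-\Gamma_{xx}|\lesssim\eta,\qquad|\bar F_{xx'}|\le\eta.\tag{16}$$

Let $f=F\hat u$ and $\beta=\hat u^\top f$. Call $E$ *strong* if $|\beta|\ge n^{-\epsilon/4}/\eta$. On $\bar P^c$,
$$f=(1+\lambda\beta-\lambda\hat u_{\bar P}^\top f_{\bar P})J\hat u+(JL)_{\cdot\partial}f_\partial.$$
Here $|\hat u_{\bar P}^\top f_{\bar P}|\lesssim\rho^{1/2}/\eta$, and the last term has norm $\lesssim n^{-a/2}/\eta$ on $X$. For strong $E$, Lemma 2(1) thus gives $\|(f/\beta-\lambda u/z)_X\|\le\Delta^{-1/2+o(1)}$. All but a fraction $\Delta^{-1+o(1)}$ of the $+$ vertices then satisfy
$$\operatorname{Re}(f_x/\beta)\ge1/(2\sqrt n).\tag{17}$$

**Step 4: Inserting a resonator.** Extend $G$ to a graph $G^+$ on $n+m$ vertices with the same edge probabilities. Put $H^+=zD^+-W^+$ and $\varphi=(H^+)^{-1}y^+$. Here $y^+$ equals $\sqrt{\Delta/n}\,\sigma$ at the non-low vertices of $G^+$ and zero elsewhere. The spectral theorem gives, deterministically,
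$$\int\|\varphi\|^2\,dE\lesssim1/\eta.\tag{18}$$

Suppose $G\in\mathcal E'$ and $E$ is strong. Apply Lemma 4 to the $+$ community, forbidding low vertices, repeated vertices, and failures of (16) or (17). By (4), with conditional probability $\gtrsim n^{1-m}\rho\eta$, the new vertices form a tuned resonator with allowed endpoints $x_i$. In that case $y^+$ is $y$ extended by zero.

Let $v_i$ be the resonator vertex joined to $x_i$, and set
$$\psi=\xi\oplus\sum_i\alpha_i\bar F\delta_{x_i},\qquad\alpha_i=\xi_{v_i}(1-Eg_{x_i})\gtrsim1.$$
By (16), $|\psi_{x_i}-\xi_{v_i}g_{x_i}|\lesssim\eta$. The vector $H^+\psi$ is supported on the set $U$ consisting of the resonator and its endpoints. At $x_i$ it equals $\alpha_i+z\psi_{x_i}-\xi_{v_i}$. On the resonator it equals $M_\tau\xi$ up to an error $\lesssim\eta$. Thus $\|H^+\psi\|\lesssim\eta$. On the other hand, (17) gives
$$|(H^+\psi)^\top\varphi|=|\psi^\top y^+|=\Big|\sum_i\alpha_iD_{x_i}^{-1/2}f_{x_i}\Big|\gtrsim|\beta|/\sqrt n.$$
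Therefore $\|\varphi_U\|^2\gtrsim n^{-1-\epsilon/2}\eta^{-4}$.

When all degrees are at most $2\log n$, each vertex belongs or is adjacent to $\lesssim1$ connected ordered $m$-tuples. Sum over all $m$-tuples and use exchangeability. This gives
$$\mathbb E\|\varphi\|^2\gtrsim n^m\cdot n^{1-m}\rho\eta\cdot n^{-1-\epsilon/2}\eta^{-4}\,\mathbb P(\mathcal E',\ E\text{ strong})=n^{\epsilon/2}\eta^{-2}\,\mathbb P(\mathcal E',\ E\text{ strong}).$$
By (18), on $\mathcal E'$ the set of strong $E\in I_2$ has expected measure $\lesssim n^{-\epsilon/2}\eta$.

An eigenvector with eigenvalue in $I_1$ and $\langle\hat u,v\rangle^2\ge2n^{-\epsilon/4}$ makes every $E$ within $\eta$ of that eigenvalue strong, as one sees from $\operatorname{Im}\beta$. By Markov's inequality, w.h.p. there is no such eigenvector. Finally, for eigenvalues outside $I_1$ we have $|\langle\hat u,v\rangle|\le\|(L-\lambda)\hat u\|/w=o(1)$, and $\|\hat u-u\|=o(1)$. ∎

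## Appendix B. Proofs for Theorems in Section 4

### B.1 Proof of Lemma 7

Let $Y_0=(1-u_0u_0^\top)Y$. An optimal part $A$ maximizes $\|Y_0^\top1_A\|/\sqrt{|A|(1-|A|/n)}$. Call the maximum $\Lambda$. We show that $\|Y_0^\top u\|=o(\Lambda)$.

**Consequences of optimality.** Every set $A'$ satisfies $\|Y_0^\top1_{A'}\|\le\Lambda\sqrt{|A'|}$. So for each unit vector $a$, the $i$ largest absolute entries of $Y_0a$ sum to at most $\Lambda\sqrt{2i}$, and the $i$-th is at most $\Lambda\sqrt{2/i}$. Hence $\|Y_0\|\le C\Lambda\sqrt{\log n}$. Treating the largest $n/b^4$ entries separately also gives, for $b\ge2$,
$$\|\zeta\|_\infty\le b/\sqrt n\quad\Longrightarrow\quad\|Y_0^\top\zeta\|\le C\Lambda\big(1/b+\|\zeta\|\sqrt{\log b}\big).\tag{19}$$

**The effect of centring.** W.h.p. every unit eigenvector $v$ satisfies $1-\langle u_0,v\rangle^2\ge1/(C\Delta)$. If its eigenvalue is not $1$, then $v$ is orthogonal to $(\sqrt{\deg x})_x$, whose direction is $u_0+o(1)$. If its eigenvalue is $1$, then by concentration
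$$2(1-\langle u_0,v\rangle^2)\ge\langle u_0,(1-L)u_0\rangle\ge\frac1n\sum_{\text{edges }xx'}(D_x^{-1/2}-D_{x'}^{-1/2})^2\ge\frac1{C\Delta}.$$
So centring reduces the spectral and Frobenius norms of $h(L)$ by a factor of at most $C\sqrt\Delta$.

A nonzero, nonnegative Gaussian quadratic form falls below $t$ times its mean with probability $O(\sqrt t)$. Hence w.h.p. $\|Y_0\|\ge\|h(L)\|/\Delta$ and $\|Y_0\|_F\ge\|h(L)\|_F/\Delta$. Since $\|Y_0\|_F\le\sqrt d\,\|Y_0\|$, we obtain
$$\|h(L)\|\le\Delta^2\Lambda,\qquad\|h(L)\|_F\lesssim\Lambda.\tag{20}$$

**The community direction.** Let $k=\lceil w^{-3}\rceil=\Delta^{o(1)}$ and $\zeta=(1-(L-\lambda)^2/4)^k\hat u$. Then $\|u-\zeta\|\le\Delta^{-1/2+o(1)}$ and $\|\zeta\|_\infty\le\Delta^{3k}/\sqrt n$. By (19), $\|Y_0^\top(u-\zeta)\|=o(\Lambda)$.

The quantity $\langle u_0,\zeta\rangle$ is a vertex average over balls of radius $2k+1$. It has mean zero, by flipping all labels. So w.h.p. it is $\lesssim n^{-1/2}$ in size. For $\zeta_0=\zeta-\langle u_0,\zeta\rangle u_0$, (2) and (20) now give
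$$\|h(L)\zeta_0\|\le n^{-\delta/2}\|h(L)\|_F+\big(2e^{-1/(4w)}+n^{-1/3}\big)\|h(L)\|=o(\Lambda/\Delta).$$
Since $\mathbb E_R\|Y_0^\top\zeta\|^2=\|h(L)\zeta_0\|^2$, Markov's inequality gives $\|Y_0^\top\zeta\|=o(\Lambda)$ w.h.p. Hence $\|Y_0^\top u\|=o(\Lambda)$.

Suppose $A$ differs from a community $A_*$ in $\alpha n$ vertices. Then
$$\Lambda\sqrt{n\big(\tfrac14-\alpha^2-o(1)\big)}\le\|Y_0^\top1_A\|\le\|Y_0^\top1_{A_*}\|+\Lambda\sqrt{2\alpha n}=\Lambda\sqrt n\big(\sqrt{2\alpha}+o(1)\big).$$
This is impossible for $\alpha\le1/10$. ∎

### B.2 Proof of Theorem 8

**Part 1.** Take $v$ from Theorem 5, with eigenvalue $E_*$ and gap at least $\gamma$, where $\gamma\le1$. These can be identified without the labels. Any other eigenvector with eigenvalue in $I_1$ is asymptotically orthogonal to $u$ and $u_0$. By (5) it has mass $o(1)$ off $B$, so its $\ell^1$ norm is $o(\sqrt n)$. Thus $v$ has the largest $\ell^1$ norm in the window.

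Let $\mathsf T_k$ be the Chebyshev polynomial of order $k=\lceil10\gamma^{-1}\log n\rceil$, and set
$$h(x)=\frac{\mathsf T_k\big(1+(\gamma^2-(x-E_*)^2)/2\big)}{\mathsf T_k(1+\gamma^2/2)}.$$
This filter has the stated order, and $\|h(L)-vv^\top\|\le n^{-2}$. With $a=R^\top v$, we get $\|Y-ua^\top\|_F=o(\|a\|)$ w.h.p.

We finish as in Rohe et al. (2011). The matrix $ua^\top$ has two distinct rows $\pm a^\top/\sqrt n$. By optimality, the matrix of 2-means centroids is within $o(\|a\|)$ of it in Frobenius norm. So all but $o(n)$ vertices have a centroid at distance less than $\|a\|/\sqrt n$ from their correct row. This gives consistency.

**Part 2.** We may take $\epsilon$ small. Let $h$ have order at most $p=\lceil n^{1-c-\epsilon}\rceil$, and let $x_0$ maximize $|h|$ on $I_1$. Rescale $[x_0-w,x_0+w]$ to $[-1,1]$, and put $\mu=\max_{|x|\le1/2}|h(x)|$. Chebyshev's extremal inequality gives $|h|\le4^p\mu$ on $[-1,1]$.

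The polynomial $\tilde h(x)=(1-x^2)^ph(x)$ has maximum modulus at least $(3/4)^p\mu$ on $[-1,1]$. For $0.95\le|x|\le1$, its modulus is at most $0.39^p\mu$. The maximum is therefore attained in $[-0.95,0.95]$. By Bernstein's inequality for polynomials, $|h|\ge|\tilde h|\ge|\tilde h(0)|/2$ on an interval of length $1/(Cp)$.

In the original variable, $|h|\ge\frac12\max_{I_1}|h|$ on a subinterval of $I_2$ of length $w/(Cp)\ge n^{c-1+\epsilon/2}$. Theorem 5(2) gives $\|h(L)\|_F^2\ge\frac14n^{\epsilon/10}\max_{I_1}h^2$. So (2) holds, and Lemma 7 applies.

**Part 3.** Let $(\lambda_j,v_j)$ be an orthonormal eigensystem of $L$. By Theorem 6, w.h.p. every filter satisfies
$$\sum_{\lambda_j\in I_1}h(\lambda_j)^2\langle\hat u,v_j\rangle^2\le n^{-\delta}\|h(L)\|_F^2.$$
This is (2), and Lemma 7 applies again. ∎
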